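\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}^{\pi}}
\newcommand{\That}{\hat{\mathcal{T}}^{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\newcommand{\U}{\Upsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Distributional Off-policy Evaluation with a Convex Bellman Residual}
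\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellman residual minimization learns return distributions from offline data without the completeness assumption. For quantile and particle models, however, its guarantees concern the global minimizer of a non-convex objective, which we show can have exponentially many spurious local minima. We prove that this non-convexity is avoidable. We construct a loss that is convex in the quantile function and whose excess value dominates the expectation-extended energy distance to the target, under single-policy coverage. For deterministic transitions on an arbitrary state space and a realizable linear quantile model with $p$ parameters, it yields a linear program with inaccuracy $O(CVp/((1-\gamma)N))$. Here $C$ is the coverage coefficient and $V$ is the scale of the return. This rate is minimax optimal in every parameter up to a universal constant. We also treat misspecified and infinite-dimensional models, stochastic transitions that are tabular or can be resampled, and multi-dimensional rewards.
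\end{abstract}

\section{INTRODUCTION}

Distributional reinforcement learning (DRL) describes a policy by the whole law of its discounted return \citep{bellemare2017}. Quantile functions and equally weighted particles are among its most common representations \citep{dabney2018,nguyen2021}, because they need no fixed grid of return values. In distributional off-policy evaluation (OPE), this law must be learned from transitions that were logged under another policy.

In this paper, we ask whether this can be done \emph{efficiently} for quantile models when the model is only assumed to contain the target.

\subsection{Relaxing Completeness}

Fitted methods for distributional OPE assume completeness, that is, closure of the model under the Bellman operator \citep{wu2023,hong2025,kuang2026}. For value functions, it can be traded for a correct model of the occupancy ratio \citep{vdl2025}. \citet{hong2024} needed neither. They showed that an expectation-extended Bellman residual controls the inaccuracy, and proved $N^{-1/2}$ bounds for their Energy Bellman Residual Minimizer (EBRM) in tabular and in deterministic environments.

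Those bounds are for a global minimizer, and that work already noticed non-global local minimizers in a misspecified example. For a linear value model the issue does not arise, since the squared residual is a convex quadratic. A linear quantile model behaves differently. The Bellman backup mixes several distributions, so its quantiles depend on the parameter through a sorting operation. We show that the energy residual can then have $2^p-1$ spurious local minima even under realizability and constant coverage (Proposition~\ref{prop:bad}).

\subsection{Computation And Statistical Error Bound}

The guarantees that we know of without completeness or a non-convex optimization oracle are of two kinds. Quantile methods have been analyzed with separate parameters for each state \citep{rowland2024,cheng2026}. Function approximation has been analyzed for models that are linear in the probabilities, with on-policy sampling \citep{bellemare2019,peng2025}. To our knowledge, no polynomial-time guarantee was known for off-policy quantile models with shared parameters under realizability alone. We give one, and it loses nothing statistically. Table~\ref{tab} summarizes the comparison.

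\subsection{Linear Programming And Stochastic Dominance}

We replace the Bellman equation by an inequality in second-order stochastic dominance, and look for the largest solution. Several ingredients are classical. Maximizing over solutions of a Bellman inequality is approximate linear programming \citep{defarias2003}, which has sampled, penalized and model-free versions \citep{defarias2004,desai2012,lu2021}. Our leave-one-out argument for sampled constraints is that of \citet{calafiore2005}. The duality of tail integrals is from \citet{ogryczak2002}, and our one-sided distance is a variant of the stop-loss distance \citep{rachev1990}. The Bellman recursion for tail means appears in \citet{chow2015} and \citet{pflug2016}, and \citet{stanko2019} connect it to quantile functions. \citet{dentcheva2003} use the convexity of dominance over a \emph{fixed} benchmark, and \citet{martin2020} use dominance to select actions in DRL.

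What is new is that the constraint remains convex when \emph{both} sides are generated by the same quantile model, and that the resulting loss controls the two-sided energy distance at the optimal rate.

\subsection{Summary}

Our contributions are as follows. (1) We construct a convex loss whose excess dominates the inaccuracy (Theorem~\ref{thm:pop}). (2) For deterministic transitions we obtain a linear program that is minimax optimal up to a universal constant (Theorem~\ref{thm:main}, Corollary~\ref{cor:lp} and Theorem~\ref{thm:lower}). (3) We extend the method to non-realizable and stochastic settings (Section~\ref{sec:ext}). The paper is theoretical and reports no experiments. Section~\ref{sec:lim} states what is not covered.

\begin{table}[h]
\caption{Theoretical aspects of distributional evaluation methods. Outside the tabular case, the last two rows need deterministic or repeated transitions.}
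\label{tab}
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \bf Shared & \bf Quantile & \bf Off-policy, no & \bf No optimization\\
\bf Method & \bf parameters & \bf models & \bf completeness & \bf oracle\\
\midrule
Tabular quantile methods & \xmark & \cmark & -- & \cmark\\
Linear categorical TD & \cmark & \xmark & \xmark & \cmark\\
Fitted evaluation & \cmark & \cmark & \xmark & \xmark\\
EBRM & \cmark & \cmark & \cmark & \xmark\\
\bf CBRM (this paper) & \cmark & \cmark & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\section{OFF-POLICY EVALUATION BASED ON A BELLMAN INEQUALITY}\label{sec:pop}

\subsection{Background}

Let $\X=\mathcal S\times\mathcal A$, where $\mathcal S$ is a standard Borel space and $\mathcal A$ is finite, and let $\gamma\in(0,1)$. From $x\in\X$, the environment draws a reward and a next state $(R,S')$, with $\sup_x\E(|R|\mid x)<\infty$. The target policy then draws $A'\sim\pi(\cdot|S')$. We write $X'=(S',A')$ and denote its kernel by $P$. Rewards are scalar until Section~\ref{sec:multi}. For a measure $\rho$ and a function $g$ on $\X$, we write $\rho g=\int g\dd\rho$.

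Let $\U_\pi(x)$ be the law of the return from $x$. It solves $\U_\pi=\T\U_\pi$, where $(\T\U)(x)$ is the law of $R+\gamma Z'$ with $Z'\sim\U(X')$ given $(R,X')$. The logged pairs $x_i$ are i.i.d.\ from $b_\mu$. Inaccuracy is measured under an evaluation distribution $\rho$ by
\[
\Eb(\U,\U_\pi):=\int\En\{\U(x),\U_\pi(x)\}\dd\rho(x),
\]
where $\En$ is the energy distance \citep{szekely2013}. For independent $Z,Z'\sim\nu$ and $Y,Y'\sim\nu'$, and with $F$ denoting a distribution function,
\[
\En(\nu,\nu')=2\E|Z-Y|-\E|Z-Z'|-\E|Y-Y'|=2\int(F_\nu-F_{\nu'})^2\dd z .
\]

\begin{assumption}\label{as:cov}
$(1-\gamma)\sum_{t\ge0}\gamma^t\rho P^t\le C\,b_\mu$ for some $C<\infty$.
\end{assumption}

This is single-policy coverage, and it forces $C\ge1$. \citet{hong2024} take $\rho=b_\mu$, and each of their two coverage conditions implies Assumption~\ref{as:cov}.

Let $\Q$ be the linear space of measurable $q:\X\times(0,1)\to\R$ with $\sup_x\int_0^1|q(x,u)|\dd u<\infty$. Let $\U_q(x)$ be the law of $q(x,U)$, where $U$ is uniform on $(0,1)$. We call $q$ \emph{non-crossing} if it is nondecreasing in $u$. We call it an \emph{$n$-particle} function if it is constant on each cell $((j-1)/n,j/n]$. The quantile function of $\U_\pi$ is $q_\pi\in\Q$. For a model $\{q_\theta\}$ we abbreviate $\U_\theta=\U_{q_\theta}$.

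\subsection{Existing Bellman Residuals Are Not Convex}

The following is proved in Appendix~\ref{app:bad}.

\begin{proposition}\label{prop:bad}
Let $\gamma\in(0,1)$ and $p\ge1$.
\begin{enumerate}
\item[(a)] There are a finite deterministic environment with $\rho=b_\mu$ and $C=5$, and a realizable non-crossing two-particle model affine in $\theta\in[-2,2]^p$, with the following property. Every $\theta\in\{-1,1\}^p$ is a strict local minimizer of $\Eb(\U_\theta,\T\U_\theta)$. If it has $m$ negative coordinates, its inaccuracy is $\gamma m/(2p)$.
\item[(b)] For affine non-crossing two-particle models and deterministic transitions, it is NP-hard to decide whether some $\theta$ satisfies $\U_\theta(x_i)=\T\U_\theta(x_i)$ at all pairs of a given data set.
\end{enumerate}
\end{proposition}

Part (b) applies to every distance that vanishes only on equal laws. Changing the distance is therefore not enough, and we relax the equation itself.

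\subsection{Tail Bellman Residual}

For an integrable law $\nu$ and independent $Z,Z'\sim\nu$, define
\[
L_\nu(\tau):=\int_0^\tau F_\nu^{-1}(u)\dd u,\qquad
\Phi(\nu):=\E\min(Z,Z')=2\int_0^1L_\nu(\tau)\dd\tau .
\]
Thus $L_\nu(\tau)/\tau$ is the mean of the worst $\tau$-fraction of outcomes. The \emph{tail Bellman residual} of $q\in\Q$ is
\begin{equation}\label{eq:res}
\ell(q;x):=\max_{0\le\tau\le1}\Big\{\int_0^\tau q(x,u)\dd u-L_{\T\U_q(x)}(\tau)\Big\}\ \ge0 .
\end{equation}
It measures how much the prediction at $x$ overstates a tail integral of its own backup. The first term is linear in $q$. The second is an infimum of affine functions of $q$. Hence $\ell$ is convex.

The residual does not penalize pessimism, so we pair it with a reward for large $\Phi$:
\begin{equation}\label{eq:J}
J_\lambda(q):=\lambda\int\ell(q;x)\dd b_\mu(x)-\int\Phi\{\U_q(x)\}\dd\rho(x).
\end{equation}

\begin{theorem}\label{thm:pop}
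{\bf (Convex loss for the return distribution)} For every $\lambda\ge0$, $J_\lambda$ is convex on $\Q$. Under Assumption~\ref{as:cov} and for $\lambda\ge2C/(1-\gamma)$, every $q\in\Q$ satisfies
\[
\Eb(\U_q,\U_\pi)\le2\,\{J_\lambda(q)-J_\lambda(q_\pi)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pop}. This is a convex counterpart of Theorem~2.2 of \citet{hong2024}. It holds for stochastic transitions and for crossing quantiles. In particular, on any convex subset of $\Q$ that contains $q_\pi$, every local minimizer of $J_\lambda$ recovers $\U_\pi$ $\rho$-almost everywhere.

\section{CONVEX BELLMAN RESIDUAL MINIMIZER}\label{sec:main}

\subsection{Estimated Bellman Residual}

In this section $(R,S')$ is a deterministic function of $x$, as in Appendix~A.9 of \citet{hong2024}. The state space is arbitrary, and the return is random through the target policy. One logged transition $(x_i,r_i,s_i')$ then determines $\ell(\,\cdot\,;x_i)$. Besides $N$ transitions, we use $N$ independent draws $\tilde x_i\sim\rho$. When $\rho=b_\mu$, these come from splitting the sample.

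\begin{assumption}\label{as:model}
$q_\theta(x,u)=\langle\theta,\phi(x,u)\rangle$, where the coordinates of $\phi$ belong to $\Q$ and $\Theta\subset\R^p$ is compact and convex. Each $q_\theta$ with $\theta\in\Theta$ is non-crossing. For all $x$ and $\theta\in\Theta$, both $\int_0^1|q_\theta(x,u)|\dd u$ and $\int_0^1|q_\pi(x,u)|\dd u$ are at most $V$.
\end{assumption}

This covers location-scale families and non-crossing quantile heads on fixed features. Only first moments are bounded. The approximation error of $q\in\Q$ is measured by
\begin{equation}\label{eq:e}
e(q;x):=\max_{0\le\tau\le1}\max\Big\{\int_0^\tau q(x,u)\dd u-L_{\U_\pi(x)}(\tau),\ L_{\U_\pi(x)}(\tau)-L_{\U_q(x)}(\tau)\Big\}.
\end{equation}
It is at most $\int_0^1|q-q_\pi|(x,u)\dd u$. For non-crossing $q$ it equals $\max_\tau|L_{\U_q(x)}-L_{\U_\pi(x)}|(\tau)$.

\begin{assumption}\label{as:real}
For a known $\epsilon\ge0$, some $\theta^\circ\in\Theta$ has $e(q_{\theta^\circ};x)\le\epsilon$ for all $x$.
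\end{assumption}

Realizability is the case $\epsilon=0$. The \emph{Convex Bellman Residual Minimizer} (CBRM) is
\begin{equation}\label{eq:cbrm}
\hat\theta:=\arg\max_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N\Phi\{\U_\theta(\tilde x_i)\}
\quad\text{subject to}\quad\ell(q_\theta;x_i)\le2\epsilon\quad(1\le i\le N).
\end{equation}
Ties are broken by taking the lexicographically largest $\theta$. The objective is linear, because $\Phi\{\U_\theta(x)\}=\int_0^12(1-u)q_\theta(x,u)\dd u$ for non-crossing $q_\theta$. The estimator does not use $C$.

For a non-crossing $n$-particle model with particles $z_1(x)\le\dots\le z_n(x)$, we show in Appendix~\ref{app:lp} that
\begin{equation}\label{eq:particles}
\ell(q_\theta;x_i)=\max_{1\le j\le n}\frac1n\Big[\sum_{a\in\mathcal A}\sum_{l=1}^n\pi(a|s_i')\{z_j(x_i)-r_i-\gamma z_l(s_i',a)\}_+-\sum_{l<j}\{z_j(x_i)-z_l(x_i)\}\Big].
\end{equation}
If $\Theta$ is a polytope, \eqref{eq:cbrm} is therefore a linear program with $p+Nn^2|\mathcal A|$ variables.

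\subsection{Statistical Error Bound}

The following is our main statistical result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
{\bf (Inaccuracy of CBRM)} Under Assumptions~\ref{as:cov}, \ref{as:model} and \ref{as:real} with deterministic transitions, for every $N\ge1$,
\begin{equation}\label{eq:main}
\E\,\Eb(\U_{\hat\theta},\U_\pi)\le\frac{32\,CVp}{(1-\gamma)N}+\frac{36\,\epsilon}{1-\gamma}.
\end{equation}
\end{theorem}

The bound involves neither the size of $\X$ nor the conditioning of the features. The approximation error is not multiplied by $C$. A model that is continuous in $u$ can be discretized without affecting the rate (Appendix~\ref{app:lp}).

\begin{corollary}\label{cor:lp}
{\bf (Polynomial time)} In the setting of Theorem~\ref{thm:main}, suppose that the model is realizable, that $|q_\theta|\le V$ on $\Theta$, and that $\Theta$ is a polytope given by linear inequalities. Replace $\phi(x,\cdot)$ by its averages over $N$ equal cells, and set $\epsilon=V/(2N)$. Then $\hat\theta$ is computed by $p+1$ linear programs, each of size polynomial in $N$, $p$, $|\mathcal A|$ and the description of $\Theta$. Its expected inaccuracy is at most $50\,CVp/((1-\gamma)N)$.
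\end{corollary}

Any element of the model has inaccuracy at most $4V$. The next result, proved in Appendix~\ref{app:lower}, therefore shows that the minimax rate is $V\min\{1,Cp/((1-\gamma)N)\}$.

\begin{theorem}\label{thm:lower}
{\bf (Lower bound)} Let $\gamma\in[1/2,1)$, $C\ge2$, $V>0$ and $p,N\ge1$. There are a model and a family of deterministic environments, with a common known $\rho=b_\mu$, that satisfy Assumptions~\ref{as:cov}, \ref{as:model} and \ref{as:real} with $\epsilon=0$, such that every estimator $\hat\U$ has
\[
\E\,\Eb(\hat\U,\U_\pi)\ge\frac V{110}\min\Big\{1,\frac{Cp}{(1-\gamma)N}\Big\}
\]
in some environment of the family.
\end{theorem}

\begin{remark}
For deterministic transitions, \citet{hong2024} bound the inaccuracy of the global EBRM minimizer by order $\sqrt{p/N}$, with a horizon factor of about $(1-\gamma)^{-5.3}$. Their model may be any Lipschitz parametrization, whereas ours is linear in the quantiles. In exchange, we obtain the optimal rate from a tractable program, under weaker coverage and without sub-Gaussian rewards.
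\end{remark}

\begin{remark}
CBRM remains conservative when the model is badly wrong. Suppose only that some $\theta\in\Theta$ has $\ell(q_\theta;x)=0$ for all $x$. This holds if the model contains the constant $\inf R/(1-\gamma)$. Run \eqref{eq:cbrm} with $\epsilon=0$. The proof of \eqref{eq:Dbound} still applies, so the $\rho$-average of $\max_\tau\{L_{\U_{\hat\theta}(x)}(\tau)-L_{\U_\pi(x)}(\tau)\}$ has expectation at most $2CVp/((1-\gamma)N)$. The fitted tail integrals are thus approximate lower bounds at all risk levels at once.
\end{remark}

\subsection{Multi-dimensional Rewards}\label{sec:multi}

Let $R\in\R^d$, and let $v$ be uniform on the unit sphere. Write $\nu^v$ for the law of $\langle v,Z\rangle$ when $Z\sim\nu$. Since $\|z\|=c_d\,\E|\langle v,z\rangle|$ with $c_d\le\sqrt{\pi d/2}$, the $d$-dimensional energy distance is
\[
\En(\nu,\nu')=c_d\,\E_v\,\En(\nu^v,\nu'^v).
\]
Append $v$ to the state, keep it fixed in time, and use the reward $\langle v,R\rangle$. This is a scalar problem with the same $C$ and with target $\U_\pi(x)^v$. Its data are obtained by attaching an independent $v$ to each observation.

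Theorem~\ref{thm:main} now applies to any model $q_\theta(x,v,u)$ of the directional quantiles that satisfies Assumptions~\ref{as:model} and \ref{as:real}. Suppose that the model consists of projections of joint laws. An example is $M\psi(x)+\langle\beta,\psi(x)\rangle\xi$, with parameters $(M,\beta)$, a nonnegative scale and a known law for $\xi\in\R^d$. Then the fitted joint law has expected inaccuracy at most $c_d$ times the bound \eqref{eq:main}.

Otherwise, take at each $x$ a joint law $\nu$ that minimizes $\E_v\En\{\nu^v,\U_{\hat\theta}(x,v)\}$ to within $\alpha$. The inequality $\En(\nu_1,\nu_3)\le2\En(\nu_1,\nu_2)+2\En(\nu_2,\nu_3)$ bounds its expected inaccuracy by $4c_d$ times \eqref{eq:main}, plus $2c_d\alpha$. We do not claim that this last step is efficient for large $d$.

\section{NON-REALIZABLE AND STOCHASTIC SETTINGS}\label{sec:ext}

\subsection{Subgradient-based Estimator}

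We now drop Assumptions~\ref{as:model} and \ref{as:real}. Let $q_\theta=\langle\theta,\phi\rangle$, where $\phi$ takes values in a separable Hilbert space and $\sup_x\int_0^1\|\phi(x,u)\|\dd u\le1$. Quantiles may cross.

Transitions may be stochastic, and each logged $x_i$ comes with $k$ independent draws of $(R,S')$, as from a simulator with resets. Let $\hat\ell_i$ be \eqref{eq:res} at $x_i$, with the law of $(R,S')$ replaced by the empirical law of these draws. Let $F_{R,S'}(z)$ be the conditional distribution function of the true return given the first transition, and put
\[
\sigma:=\int\!\!\int\operatorname{Var}\{F_{R,S'}(z)\mid x\}^{1/2}\dd z\dd b_\mu(x).
\]
If returns lie in $[-V,V]$, then $\sigma\le V$. For deterministic transitions $\sigma=0$, and $k=1$ suffices.

Start from $\theta_1=0$ and make one pass of projected subgradient descent over the losses
\[
h_i(\theta):=\lambda\hat\ell_i(q_\theta)-\Phi\{\U_\theta(\tilde x_i)\},
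\]
on the ball $\|\theta\|\le B$ with step size $B/(3\lambda\sqrt N)$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_N$. For particle features, the maximum in \eqref{eq:res} and a subgradient are found by sorting the $nk|\mathcal A|$ backup particles.

\begin{theorem}\label{thm:sgd}
{\bf (Inaccuracy without realizability)} Under Assumption~\ref{as:cov}, for $\lambda\ge2C/(1-\gamma)$,
\[
\E\,\Eb(\U_{\bar\theta},\U_\pi)\le2\lambda\Big\{\inf_{\|\theta\|\le B}(2b_\mu+\gamma b_\mu P)\,e(q_\theta;\cdot)+\frac{3B}{\sqrt N}+\frac{\sigma}{\sqrt k}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. The bound is free of dimension, and it needs the approximation to be good only on average. Suppose that the span of the features is dense in $L_1((b_\mu+b_\mu P)\otimes\mathrm du)$, as for a Gaussian kernel on a Euclidean state space. Then $B=N^{1/4}$ gives consistency in every deterministic environment that satisfies Assumption~\ref{as:cov}, with no smoothness or realizability condition.

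\subsection{Tabular Case}

With finitely many pairs, repeated visits take the place of resets. Let $N_{\min}\ge1$ be the smallest visit count, and let $\hat\ell$ be \eqref{eq:res} under the empirical transition law.

\begin{proposition}\label{prop:tab}
Suppose that $\X$ is finite, $\rho$ is known, returns lie in $[-V,V]$, and the model is realizable and satisfies Assumption~\ref{as:model}. For $\delta\in(0,1)$, let
\[
s=V\big\{1+\sqrt{2\log(|\X|/\delta)}\big\}\big/\sqrt{N_{\min}} .
\]
Let $\hat\theta$ maximize $\rho\,\Phi(\U_\theta)$ over $\Theta$ subject to $\hat\ell(q_\theta;x)\le s$ for all $x$. With probability at least $1-\delta$, this convex program is feasible and $\Eb(\U_{\hat\theta},\U_\pi)\le8s/(1-\gamma)$.
\end{proposition}

The proof is in Appendix~\ref{app:tab}. A convex program thus also attains the order in $N$ of the tabular bound of \citet{hong2024}.

\subsection{Limitations}\label{sec:lim}

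We do not cover a single stochastic transition per state on a general state space. Under coverage and realizability alone, that problem is statistically intractable already for value functions \citep{foster2022}. With resets, Theorem~\ref{thm:sgd} needs $k\to\infty$, whereas the energy residual has an unbiased estimate when $k=2$. We do not know whether this price of convexity is necessary. Finally, convexity holds in the quantile function, and not in the hidden weights of a network.

\appendix

\section{PROOFS FOR SECTIONS \ref{sec:pop} AND \ref{sec:main}}

\subsection{Properties Of Tail Integrals}

Let $Z\sim\nu$ be integrable and defined on any probability space. Put $G_\nu(t):=\E(t-Z)_+=\int_{-\infty}^tF_\nu$. We use the classical identities \citep{ogryczak2002}
\begin{gather}
L_\nu(\tau)=\min\{\E(\zeta Z):0\le\zeta\le1,\ \E\zeta=\tau\},\label{eq:min}\\
L_\nu(\tau)=\sup_{t\in\R}\{\tau t-G_\nu(t)\},\qquad
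G_\nu(t)=\max_{0\le\tau\le1}\{\tau t-L_\nu(\tau)\}.\label{eq:dual}
\end{gather}
They express the inequality $\E\{\zeta(t-Z)\}\le G_\nu(t)$, which is an equality when $\mathbf 1\{Z<t\}\le\zeta\le\mathbf 1\{Z\le t\}$. Define the one-sided distance
\[
\eta(\nu,\nu'):=\max_{0\le\tau\le1}\{L_\nu(\tau)-L_{\nu'}(\tau)\}.
\]
It is nonnegative and satisfies $\eta(\nu_1,\nu_3)\le\eta(\nu_1,\nu_2)+\eta(\nu_2,\nu_3)$.

\begin{lemma}\label{lem}
The following hold.
\begin{enumerate}
\item[(a)] $\eta(\nu,\nu')=\sup_t\{G_{\nu'}(t)-G_\nu(t)\}\le\int|F_\nu-F_{\nu'}|\dd z$.
\item[(b)] $\eta\{\T\U_1(x),\T\U_2(x)\}\le\gamma\,\E[\eta\{\U_1(X'),\U_2(X')\}\mid x]$, for any transition law.
\item[(c)] $\eta\{\U_q(x),\T\U_q(x)\}\le\ell(q;x)$, with equality if $q$ is non-crossing.
\item[(d)] $\frac12\En(\nu,\nu')\le2\eta(\nu,\nu')+\Phi(\nu')-\Phi(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dual}, for any constant $c$, we have $L_\nu\le L_{\nu'}+c$ everywhere if and only if $G_{\nu'}\le G_\nu+c$ everywhere. The upper bound follows from $G_\nu(t)=\int_{-\infty}^tF_\nu$.

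(b) We have $G_{\T\U(x)}(t)=\gamma\,\E[G_{\U(X')}((t-R)/\gamma)\mid x]$. Subtract the expressions for $\U_2$ and $\U_1$, and apply (a) inside the expectation.

(c) Taking $\zeta=\mathbf 1\{U\le\tau\}$ in \eqref{eq:min} gives $L_{\U_q(x)}(\tau)\le\int_0^\tau q(x,u)\dd u$. Equality holds when $q(x,\cdot)$ is nondecreasing.

(d) Let $Z,Z'\sim\nu$ and $Y,Y'\sim\nu'$ be independent. By (a),
\[
\E(Z-Y)_+=\E\,G_{\nu'}(Z)\le\E\,G_\nu(Z)+\eta(\nu,\nu')=\tfrac12\E|Z-Z'|+\eta(\nu,\nu').
\]
Since $\E|Z-Y|=2\E(Z-Y)_+-\E Z+\E Y$, we obtain
\[
\tfrac12\En(\nu,\nu')\le2\eta(\nu,\nu')+\{\E Y-\tfrac12\E|Y-Y'|\}-\{\E Z-\tfrac12\E|Z-Z'|\}.
\]
The two braces equal $\Phi(\nu')$ and $\Phi(\nu)$.
\end{proof}

\subsection{Proof Of Theorem \ref{thm:pop}}\label{app:pop}

\subsubsection{Convexity}

Fix $x$, and work on the probability space of $(R,X',U)$ with $U$ independent of $(R,X')$. This space does not depend on $q$. By \eqref{eq:min},
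\begin{equation}\label{eq:sup}
\ell(q;x)=\sup_{0\le\zeta\le1}\Big\{\int_0^{\E\zeta}q(x,u)\dd u-\E\big[\zeta\{R+\gamma q(X',U)\}\big]\Big\}.
\end{equation}
This is a supremum of affine functions of $q$. Also, $\Phi\{\U_q(x)\}=\E\min\{q(x,U),q(x,U')\}$ is concave in $q$. Hence $J_\lambda$ is convex.

\subsubsection{Bounding The Inaccuracy}

Let $D(x):=\eta\{\U_q(x),\U_\pi(x)\}$ and $g(x):=\eta\{\U_q(x),\T\U_q(x)\}$. Both are bounded and nonnegative. The triangle inequality, $\U_\pi=\T\U_\pi$ and Lemma~\ref{lem}(b) give
\begin{equation}\label{eq:rec}
D\le g+\gamma PD .
\end{equation}
Iterating gives $D\le\sum_t\gamma^tP^tg$. By Assumption~\ref{as:cov}, $\rho D\le C\,b_\mu g/(1-\gamma)$. Integrating Lemma~\ref{lem}(d) over $\rho$ now yields
\begin{equation}\label{eq:key}
\tfrac12\Eb(\U_q,\U_\pi)\le2\rho D+\rho\Phi(\U_\pi)-\rho\Phi(\U_q)\le\lambda\,b_\mu g+\rho\Phi(\U_\pi)-\rho\Phi(\U_q).
\end{equation}
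By Lemma~\ref{lem}(c), $g\le\ell(q;\cdot)$ and $\ell(q_\pi;\cdot)=0$. The right side is therefore at most $J_\lambda(q)-J_\lambda(q_\pi)$. \qed

\subsection{Proof Of Theorem \ref{thm:main}}\label{app:main}

For $x\in\X$, let $K(x):=\{\theta\in\Theta:\ell(q_\theta;x)\le2\epsilon\}$. By \eqref{eq:sup}, it is compact and convex. It contains $\theta^\circ$, because Lemma~\ref{lem}(b) and (c) give
\[
\ell(q_{\theta^\circ};x)\le\eta\{\U_{\theta^\circ}(x),\U_\pi(x)\}+\eta\{\T\U_\pi(x),\T\U_{\theta^\circ}(x)\}\le(1+\gamma)\epsilon .
\]
In particular, \eqref{eq:cbrm} is feasible.

\subsubsection{Bounding The Violated Constraints}

Let $\mathcal B:=\{x:\hat\theta\notin K(x)\}$. We claim that
\begin{equation}\label{eq:viol}
\E\,b_\mu(\mathcal B)\le p/(N+1).
\end{equation}
Condition on $\tilde x_1,\dots,\tilde x_N$, so that the objective is a fixed linear function $\langle\hat c,\theta\rangle$. Write $\theta\succ\theta'$ if $(\langle\hat c,\theta\rangle,\theta_1,\dots,\theta_p)$ is lexicographically larger than the same vector for $\theta'$. Every nonempty compact set has a unique largest element in this order, and each set $\{\theta:\theta\succ\theta'\}$ is convex.

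Draw one more point $x_{N+1}\sim b_\mu$, and let $\theta^+$ be the largest element of $\bigcap_{i\le N+1}K(x_i)$. The convex sets $K(x_1),\dots,K(x_{N+1})$ and $K_0:=\{\theta\in\Theta:\theta\succ\theta^+\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $p+1$ of them. That subfamily includes $K_0$, since all the other sets contain $\theta^+$. Let $I$ index its other members, so that $|I|\le p$.

For $i\notin I$, the largest element of $\bigcap_{j\ne i}K(x_j)$ is still $\theta^+$, which lies in $K(x_i)$. Hence at most $p$ of the $N+1$ leave-one-out solutions violate the constraint that was left out. Exchangeability gives \eqref{eq:viol}.

\subsubsection{Bounding The Optimism}

Let $D(x):=\eta\{\U_{\hat\theta}(x),\U_\pi(x)\}$. Since $|L_\nu|\le\E|Z|$, we have $D\le2V$ everywhere. Outside $\mathcal B$, \eqref{eq:rec} and Lemma~\ref{lem}(c) give $D\le2\epsilon+\gamma PD$. So on all of $\X$,
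\[
D\le2\epsilon+2V\mathbf 1_{\mathcal B}+\gamma PD .
\]
Iterating this inequality, and using Assumption~\ref{as:cov} and \eqref{eq:viol}, gives
\begin{equation}\label{eq:Dbound}
\E\,\rho D\le\frac{2\epsilon}{1-\gamma}+\frac{2CVp}{(1-\gamma)N}.
\end{equation}

\subsubsection{Bounding The Objective}

Let $c(x):=\int_0^12(1-u)\phi(x,u)\dd u$, and put
\[
f(x):=\Phi\{\U_{\hat\theta}(x)\}-\Phi\{\U_{\theta^\circ}(x)\}=\langle c(x),\hat\theta-\theta^\circ\rangle .
\]
From $\Phi(\nu)=2\int_0^1L_\nu$ we get $|f|\le4V$ and $f\le2(D+\epsilon)$. Let $\hat\rho$ be the empirical law of the $\tilde x_i$. Since $\theta^\circ$ is feasible, $\hat\rho f\ge0$.

Take an $L_2(\rho)$-orthonormal basis $g_1,\dots,g_m$ of the span of the coordinates of $c$, where $m\le p$. Put $\xi^2:=\sum_j\{(\hat\rho-\rho)g_j\}^2$, so that $\E\xi^2\le p/N$. Almost surely, every function in that span agrees at all $\tilde x_i$ with its expansion in this basis. The Cauchy--Schwarz inequality then gives $(\hat\rho-\rho)f\le\xi(\rho f^2)^{1/2}$.

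Write $y:=-\rho f$ and $A:=2\rho f_+$. Then $\rho|f|=A+y$ and $A\le4(\rho D+\epsilon)$. We obtain
\[
y\le(\hat\rho-\rho)f\le\xi\{4V(A+y)\}^{1/2}\le2V\xi^2+\tfrac12(A+y),
\]
and hence $y\le4V\xi^2+4\rho D+4\epsilon$.

\subsubsection{Finalizing The Bound}

Use Lemma~\ref{lem}(d) together with $\Phi(\U_\pi)-\Phi(\U_{\theta^\circ})\le2\epsilon$. This gives
\[
\tfrac12\Eb(\U_{\hat\theta},\U_\pi)\le2\rho D+2\epsilon+y\le6\rho D+6\epsilon+4V\xi^2 .
\]
Take expectations and apply \eqref{eq:Dbound}. The expected inaccuracy is at most
\[
\frac{24\epsilon}{1-\gamma}+12\epsilon+\frac{24CVp}{(1-\gamma)N}+\frac{8Vp}N .
\]
Since $C\ge1$, this implies \eqref{eq:main}. \qed

\subsection{Proof Of Equation (\ref{eq:particles}) And Corollary \ref{cor:lp}}\label{app:lp}

By Lemma~\ref{lem}(a) and (c), $\ell(q_\theta;x)$ is the supremum over $t$ of $G_{\T\U_\theta(x)}(t)-G_{\U_\theta(x)}(t)$. This function is nondecreasing for $t\le z_1$, where the second term vanishes. It is nonincreasing for $t\ge z_n$, where the second term has slope one. It is convex between consecutive particles, where the second term is affine. The supremum is therefore attained at a particle, which is \eqref{eq:particles}.

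Introducing one variable for each positive part turns \eqref{eq:cbrm} into a linear program. The ties are resolved by $p$ further programs.

For the corollary, averaging over cells preserves Assumption~\ref{as:model}. It replaces $L_{\U_\theta(x)}$ by its piecewise linear interpolant at the points $j/N$. The slopes of this convex function lie in $[-V,V]$, so the interpolation error is at most $2V/(4N)$. Thus Assumption~\ref{as:real} holds with $\epsilon=V/(2N)$, and \eqref{eq:main} gives the constant $32+18=50$. \qed

\subsection{Proof Of Theorem \ref{thm:lower}}\label{app:lower}

There is a single action. Put
\[
H=\Big\lceil\frac1{1-\gamma}\Big\rceil,\qquad
\beta=\min\Big\{\frac1{2N},\frac1{2pHC}\Big\},\qquad\alpha=(C-1)\beta .
\]
For each $j\le p$, take a chain $x_{j,H}\to\dots\to x_{j,0}\to o$, where $o$ is absorbing. The reward at $x_{j,0}$ is $V\omega_j$ with $\omega\in\{0,1\}^p$, and all other rewards are zero. The model $q_\theta(x_{j,t},u)=\gamma^t\theta_j$, $q_\theta(o,u)=0$, with $\Theta=[0,V]^p$, is realizable.

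Let $\rho=b_\mu$ give mass $\beta$ to each $x_{j,0}$, mass $\alpha$ to each $x_{j,t}$ with $t\ge1$, and the rest to $o$. The chains have total mass at most $pHC\beta\le1/2$. The normalized occupancy is at most $\alpha$ at $x_{j,t}$ for $t\ge1$, at most $\alpha+\beta=C\beta$ at $x_{j,0}$, and at most $1\le Cb_\mu(o)$ at $o$. So Assumption~\ref{as:cov} holds.

Draw $\omega$ uniformly. With probability at least $1-N\beta\ge1/2$, the pair $x_{j,0}$ is never logged. On that event, $\omega_j$ is uniform given the data. For any law $\nu$ and $a\ge0$,
\[
\tfrac12\{\En(\nu,\delta_0)+\En(\nu,\delta_a)\}\ge\tfrac14\En(\delta_0,\delta_a)=a/2 .
\]
We also have $\sum_{t=1}^H\gamma^t\ge\gamma(1-e^{-1})/(1-\gamma)\ge0.3/(1-\gamma)$, $\alpha\ge C\beta/2$ and $H(1-\gamma)\le2$. The Bayes risk is therefore at least
\[
\frac{p\alpha V}4\sum_{t=1}^H\gamma^t\ge\frac{0.3V}8\cdot\frac{pC\beta}{1-\gamma}\ge\frac{0.3V}{32}\min\Big\{1,\frac{Cp}{(1-\gamma)N}\Big\}.
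\]
Finally, $0.3/32>1/110$. \qed

\subsection{Proof Of Proposition \ref{prop:bad}}\label{app:bad}

(a) For each $j\le p$, the pair $x_j$ has reward zero and leads to a state where $\pi$ chooses uniformly between two actions. Call the resulting pairs $x_j^+$ and $x_j^-$. They have rewards $+1$ and $-1$, and lead to an absorbing pair $o$ with reward zero.

Let $\U_\theta(x_j)$ be uniform on $\{-\gamma,\gamma\}$, let $\U_\theta(x_j^\pm)=\delta_{\pm\theta_j}$, and let $\U_\theta(o)=\delta_0$. The target corresponds to $\theta=(1,\dots,1)$.

Give mass $1/(2p)$ to each $x_j$, mass $\gamma/(16p)$ to each $x_j^\pm$, and the rest to $o$. The remaining mass is at least $3/8$. The normalized occupancy of $x_j^\pm$ is $5(1-\gamma)b_\mu(x_j^\pm)$, and $x_j$ has no predecessor. So $C=5$ is valid.

The backup at $x_j$ is uniform on $\{-\gamma\theta_j,\gamma\theta_j\}$. Using $\En=2\int(F-F')^2$, we find
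\[
\Eb(\U_\theta,\T\U_\theta)=\frac\gamma{4p}\sum_{j=1}^p\Big\{2\big||\theta_j|-1\big|+|\theta_j-1|\Big\}.
\]
Each summand has strict local minima at $\theta_j=\pm1$. A coordinate $\theta_j=-1$ contributes $2\cdot\gamma/(16p)\cdot4=\gamma/(2p)$ to the inaccuracy.

(b) Take an instance $a_1,\dots,a_p$ of the NP-complete problem \textsc{Partition}. Add a pair $x_0$ that has reward zero and leads to $o$, and set $\U_\theta(x_0)=\delta_{\sum_ja_j\theta_j}$. Let the data consist of the transitions from $x_0,x_1,\dots,x_p$. The Bellman equation holds at $x_j$ with $j\ge1$ if and only if $|\theta_j|=1$. It holds at $x_0$ if and only if $\sum_ja_j\theta_j=0$. \qed

\section{PROOFS FOR SECTION \ref{sec:ext}}

\subsection{Proof Of Theorem \ref{thm:sgd}}\label{app:sgd}

Let $h(\theta):=\E h_i(\theta)$. Write $\That$ and $\hat P$ for the operators built from the $k$ draws at $x_i$.

\subsubsection{Optimization Error}

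By \eqref{eq:sup}, $\theta\mapsto\hat\ell_i(q_\theta)$ is convex and $2$-Lipschitz. The map $\theta\mapsto\Phi\{\U_\theta(\tilde x_i)\}$ is concave and $2$-Lipschitz. Since $\lambda\ge2$, each $h_i$ is convex and $3\lambda$-Lipschitz.

Let $a$ be the step size, and let $\|\theta\|\le B$. The standard one-step bound \citep{zinkevich2003} is
\[
\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2a\{h_i(\theta_i)-h_i(\theta)\}+9a^2\lambda^2 .
\]
Sum over $i$, use that $\theta_i$ is independent of $h_i$, and apply Jensen's inequality. This gives
\begin{equation}\label{eq:regret}
\E\,h(\bar\theta)\le h(\theta)+3\lambda B/\sqrt N .
\end{equation}

\subsubsection{Lower Bound On The Loss}

By Lemma~\ref{lem}(a) and (c),
\[
\hat\ell_i(q_\theta)\ge\sup_t\{G_{\That\U_\theta(x_i)}(t)-G_{\U_\theta(x_i)}(t)\}.
\]
For each $t$, the first term has conditional mean $G_{\T\U_\theta(x_i)}(t)$ given $x_i$. Hence $\E\{\hat\ell_i(q_\theta)\mid x_i\}\ge\eta\{\U_\theta(x_i),\T\U_\theta(x_i)\}$. By \eqref{eq:key}, every $\theta$ satisfies
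\begin{equation}\label{eq:low}
\tfrac12\Eb(\U_\theta,\U_\pi)\le h(\theta)+\rho\Phi(\U_\pi).
\end{equation}

\subsubsection{Upper Bound On The Loss}

Write $e=e(q_\theta;\cdot)$. In \eqref{eq:res}, add and subtract $L_{\U_\pi(x_i)}$ and $L_{\That\U_\pi(x_i)}$. By \eqref{eq:e} and Lemma~\ref{lem}(b),
\[
\hat\ell_i(q_\theta)\le e(x_i)+\eta\{\U_\pi(x_i),\That\U_\pi(x_i)\}+\gamma\hat Pe(x_i).
\]
The distribution function of $\That\U_\pi(x_i)$ is an average of $k$ conditionally independent copies of $F_{R,S'}$. Their conditional mean is $F_{\U_\pi(x_i)}$. By Lemma~\ref{lem}(a), the middle term has expectation at most $\sigma/\sqrt k$.

Moreover, $\Phi(\U_\pi)-\Phi(\U_\theta)\le2e$. The term $t=0$ of Assumption~\ref{as:cov} gives $2\rho\le\lambda b_\mu$. Therefore
\[
h(\theta)+\rho\Phi(\U_\pi)\le\lambda\{(2b_\mu+\gamma b_\mu P)e+\sigma/\sqrt k\}.
\]
Combining this with \eqref{eq:regret}, and with \eqref{eq:low} at $\bar\theta$, proves the theorem. \qed

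\subsection{Proof Of Proposition \ref{prop:tab}}\label{app:tab}

Condition on the logged pairs. Let $N(x)$ be the number of visits to $x$, and put
\[
W(x):=\int|F_{\That\U_\pi(x)}-F_{\U_\pi(x)}|\dd z .
\]
Almost surely, the integrand vanishes outside $[-V,V]$. Hence $\E W(x)\le V/\sqrt{N(x)}$, and changing one transition changes $W(x)$ by at most $2V/N(x)$. By McDiarmid's inequality and a union bound, $\max_xW(x)\le s$ with probability at least $1-\delta$.

Work on this event. By Lemma~\ref{lem}(a) and (c), the true parameter is feasible, so $\rho\Phi(\U_{\hat\theta})\ge\rho\Phi(\U_\pi)$. Let $D(x)=\eta\{\U_{\hat\theta}(x),\U_\pi(x)\}$. Passing through $\That\U_{\hat\theta}$ and $\That\U_\pi$ in the triangle inequality gives
\[
D\le s+\gamma\hat PD+s ,
\]
so $\max_xD(x)\le2s/(1-\gamma)$. Lemma~\ref{lem}(d) then yields $\Eb(\U_{\hat\theta},\U_\pi)\le4\rho D\le8s/(1-\gamma)$. \qed

\end{document}
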